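# How Many Random Reals Does Automatic Differentiation Need? Lower Bounds for Black-Box Optimization of PAP Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation (AD) can return wrong gradients for a branching program that denotes a smooth function. Huot, Lew, Mansinghka and Staton proved that gradient descent on $\mathbb R^d$ converges nonetheless, if it draws $d+1$ continuous random numbers. We study what can be done with fewer. Our optimizers are piecewise analytic (PAP) programs with $k\le d$ continuous samples, unlimited coin flips, and black-box access to values and AD gradients. Objective programs may have any length and any analytic primitives. For a class of well-conditioned, possibly nonconvex objectives with Hölder gradient of exponent below 1, accuracy $\varepsilon$ takes $\Theta(\frac{d}{k+1}\log\frac1\varepsilon)$ calls. For well-conditioned smooth, strongly convex objectives we prove the same when $k=O(1)$ or $k=\Omega(d)$. In between a gap remains, but a dimension-free number of calls requires $k=\Omega(d)$. Minimizing a quadratic with identity Hessian exactly takes $\lceil\frac{d+1}{k+1}\rceil$ calls. Finally, we characterize the joint laws of learning rate and initial point for which the gradient descent theorem holds.

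## I. Introduction

This paper proves lower bounds on the randomness needed to optimize a program using AD. We work in the setting of Huot, Lew, Mansinghka and Staton [1], where higher-order recursive programs denote functions that are *piecewise analytic under analytic partition*, or PAP [2]. AD is then correct outside a null set. Theorem III.8 of [1] shows that, for an $L$-smooth objective bounded below, gradient descent with AD converges almost surely if the learning rate and initial point have a joint density on $(0,2/L)\times\mathbb R^d$.

Two counterexamples in [1] show that neither quantity can be fixed arbitrarily. They leave open whether another initialization, or another algorithm, could use far fewer than $d+1$ continuous samples. We show that no PAP optimizer can save more than a constant factor and keep a dimension-free rate.

### A. Counting Continuous Samples

In a semantics of measurable functions the question is empty, since the digits of one uniform real can be dealt out to form $d$ independent ones. PAP maps cannot raise dimension. A PAP program that has drawn $k$ reals can therefore only reach countably many manifolds of dimension at most $k$, however many coins it flips.

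An objective program can branch on such a manifold. If the optimizer queries a random point of a parabola, consider

$$\textbf{if } x_2=x_1^2 \textbf{ then } f(x_1,x_1^2) \textbf{ else } f(x_1,x_2).$$

This variant of the `SillyId` program of [3] denotes $f$. On the parabola, AD returns $(\partial_1f+2x_1\partial_2f,\,0)$, which contains only one directional derivative.

The difficulty is adaptivity. Later queries lie on manifolds that depend on earlier answers, so later answers depend nonlinearly on $f$. A single nonlinear measurement could encode an approximation to the whole gradient in its digits. Our main technical result (Theorem III.3) removes this possibility by an arbitrarily small change of the objective.

### B. Lower Bounds for Arbitrary Optimizers

Reverse-mode AD computes $d$ partial derivatives for the cost of a few evaluations [4]. Our results say that a black-box PAP optimizer can rely on this saving only if it draws $\Omega(d)$ continuous samples.

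We consider objectives for which descent with true gradients needs $O(\log\frac1\varepsilon)$ steps in any dimension.

- With Hölder gradients of exponent below 1, a $k$-sample optimizer needs $\Theta(\frac d{k+1}\log\frac1\varepsilon)$ calls (Theorem III.2). The optimal algorithm reads only $k$ entries of each gradient.
- For smooth, strongly convex objectives, we prove the lower bounds $\Omega((1+\frac d{(k+1)^2})\log\frac1\varepsilon)$ and $\log_2\frac d{2(k+1)}$.
- For the quadratics $\frac12|x-a|^2+\kappa$, the point $a$ can be found exactly in $T$ calls if and only if $T(k+1)\ge d+1$ (Theorem III.1).

### C. Gradient Descent

For gradient descent itself we find the exact hypothesis. A joint law of learning rate $\alpha$ and initial point works if and only if it charges no connected analytic hypersurface, except those on which $\alpha$ is a constant below $1/L$ (Theorem IV.1).

Thus a varying learning rate can be worse than a fixed one. With a Gaussian initial point $x_0$, every fixed rate below $1/L$ works, but the rate $1/(L(2+|x_0|^2))$ fails with positive probability on some program.

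### D. Summary

- We treat continuous samples as a resource for PAP optimizers (Section II), and prove trade-offs between samples and black-box calls to AD (Section III).
- We prove a converse to the convergence theorem of [1]. For PAP initializers, $d$ samples are always necessary, and $d+1$ are necessary unless the learning rate is discrete (Section IV).

## II. Programs and Optimizers

### A. PAP Maps and AD

We use the language of [1], with real constants, comparisons, and analytic functions on open domains as primitives. Each analytic primitive comes with its true derivative.

**Definition II.1** (PAP map [2]). An *analytic set* has the form $\{x\in U: g_1(x)\le0,\dots,g_l(x)\le0\}$, with the $g_i$ analytic on the open set $U$. A partial map is *PAP* if its domain has a countable partition into analytic sets, on each of which it agrees with an analytic map, called a *piece*, defined on an open superset.

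Deterministic terms of first-order type denote partial PAP maps, and these are closed under composition [1, Sec. II]. An *objective program* is a total deterministic term $P:\mathbf{real}^d\to\mathbf{real}$. We write $[\![P]\!]$ for its denotation and $G_P(x)$ for the gradient that AD returns.

The map $G_P$ is an intensional derivative [1, Thm. III.4]. That is, grouping inputs by execution path, we can partition $\mathbb R^d$ into countably many analytic sets $A_i$, with pieces $f_i$, so that

$$[\![P]\!]=f_i\quad\text{and}\quad G_P=\nabla f_i\quad\text{on }A_i. \tag{1}$$

**Definition II.2** (graph, tile, thin set). Let $I\subseteq\{1,\dots,d\}$. A *graph over $I$* is a set $\Gamma(D)$, where $D\subseteq\mathbb R^I$ is an open box and $\Gamma:D\to\mathbb R^d$ is analytic with $\Gamma(\xi)_I=\xi$. A *tile* on it is a set $\Gamma(Q)$, for a compact box $Q\subset D$. Both have dimension $|I|$, and are single points if $I=\emptyset$. A set is *thin* if countably many analytic hypersurfaces cover it. Thin sets are Lebesgue null.

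We use three standard facts.

- **(A1)** A nonzero analytic function on a connected open set has a thin zero set. Indeed, at each zero, some iterated partial derivative vanishes and has nonzero gradient.
- **(A2)** An analytic set differs from its interior by a thin set, by (A1). So a PAP map agrees with a single piece near each point of its domain outside a thin set.
- **(A3)** The image of an analytic map of rank everywhere at most $j$ is covered by countably many tiles of dimension at most $j$. This follows from the constant rank theorem outside a thin set, and induction on the dimension of the domain.

A function is *explicit* if it is $C^\infty$ and denoted by a recursion-free program. We fix an explicit cutoff $\chi(x)=\chi_0(|x|^2)$, equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. Its gradient and Hessian are bounded independently of $d$.

### B. Optimizers

A *seed* is a uniform point $\omega=(w,u)\in(0,1)\times(0,1)^k$. The vector $u$ holds the continuous samples, and the binary digits of $w$ serve as coins. A partial PAP map of $w$ and other arguments is *admissible* if its pieces can be chosen not to depend on $w$. Its partition may depend on $w$.

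**Definition II.3** (optimizer). For $T\ge1$, a *$(k,T)$-optimizer* consists of admissible maps $q_t(\omega,H)\in\mathbb R^d$, for $1\le t\le T+1$, where $H\in(\mathbb R\times\mathbb R^d)^{t-1}$ is the list of previous answers. For each $H$, the map $q_t$ must be defined for almost every seed.

On an objective program $P$, the optimizer queries $x_t=q_t(\omega,H)$ for $t\le T$ and receives $([\![P]\!](x_t),G_P(x_t))$. It outputs $x_{T+1}$. A run in which some $x_t$ is undefined counts as a failure.

This covers every higher-order recursive program that executes $\mathbf{sample}$ at most $k$ times, makes at most $T$ calls, flips any number of fair coins, and terminates almost surely for each list of answers. To see this, fix a finite word of coin outcomes. The computation of $x_t$ from $(u,H)$, made to diverge unless it consumes exactly that word, is a deterministic term and hence PAP. Gluing over the corresponding dyadic intervals of $w$ gives $q_t$.

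We may assume that an optimizer is *non-repeating*, meaning that $x_1,\dots,x_T$ are distinct whatever the answers. Instead of repeating a query, it can reuse the stored answer and query the first unused point among $e_1,2e_1,\dots,Te_1$.

### C. What One Call Reveals

AD is reliable in the directions in which the query is random. The following is a PAP version of the integration formula of Bolte and Pauwels [5].

**Lemma II.1.** *Let $f=[\![P]\!]$ be differentiable and let $V$ be an affine subspace. For almost every $x\in V$, the vector $G_P(x)-\nabla f(x)$ is orthogonal to $V$.*

*Proof.* By (A2), almost every $x\in V$ is in the interior, relative to $V$, of some $A_i\cap V$ from (1). There $f$ and $f_i$ have the same derivatives along $V$. ∎

In the other directions there is no guarantee. Call a vector *sparse* if it has at most $k$ nonzero entries.

**Proposition II.2.** *Fix a $(k,T)$-optimizer, an objective program $P$ and $\eta>0$. There is a program $P'$ with $[\![P']\!]=[\![P]\!]$ on which, with probability at least $1-\eta$, every returned gradient is sparse. If $P$ is recursion-free, so is $P'$.*

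*Proof.* Membership in a tile $K=\Gamma(Q)$ is tested by checking $x_I\in Q$ and then $x=\Gamma(x_I)$. Replacing $P$ by

$$\textbf{if } x\in K \textbf{ then } P(\Gamma(x_I)) \textbf{ else } P(x) \tag{2}$$

preserves the denotation and the answers outside $K$. On $K$, the new gradient is supported in $I$.

Suppose the first $t-1$ gradients are sparse except with probability $(t-1)\eta/T$. Let $S$ be the set of seeds for which $G_P(x_t)$ is defined and not sparse. Both $x_t$ and $G_P(x_t)$ are admissible functions of the seed. By (A1) and (A2), almost every $\omega\in S$ has a neighborhood inside $S$ on which $x_t$ is analytic of constant rank at most $k$. The image of this neighborhood contains a tile $K$ of dimension at most $k$ such that $x_t^{-1}(K)$ is a neighborhood of $\omega$.

Finitely many such tiles capture all of $S$ except measure $\eta/T$. Apply (2) to each. Only non-sparse answers change, so runs whose first $t-1$ gradients were sparse reach the same $x_t$. The claim follows by induction on $t$. ∎

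## III. Trading Samples for Calls

### A. Exact Minimization

**Theorem III.1** (Exact trade-off). *Let $f_{a,\kappa}(x)=\frac12|x-a|^2+\kappa$.*

- *If $T(k+1)\ge d+1$, some $(k,T)$-optimizer outputs $a$ almost surely on every program denoting any $f_{a,\kappa}$.*
- *If $T(k+1)\le d$, then for every $(k,T)$-optimizer, almost every $(a,\kappa)$ and every $\eta>0$, there is a recursion-free program denoting $f_{a,\kappa}$ on which the output equals $a$ with probability at most $\eta$.*

*Proof.* For the first claim, split $0,e_1,\dots,e_d$ into at most $T$ groups of size at most $k+1$. For a group $v_0,\dots,v_j$, query $v_0+\sum_iu_i(v_i-v_0)$. By Lemma II.1, the answer almost surely determines the affine function $f_{a,\kappa}-\frac12|x|^2$ at $v_0,\dots,v_j$. These $d+1$ values determine $a$.

For the second, the lists of $T$ answers with sparse gradients form a finite union $\mathcal H$ of linear spaces of dimension $T(k+1)\le d$. Let $y_1(H)$ be the first function value in $H$. Let $E$ be the set of triples $(\omega,a,\kappa)$ such that, for some $H\in\mathcal H$,

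$$a=q_{T+1}(\omega,H),\qquad \kappa=y_1(H)-\tfrac12|q_1(\omega)-a|^2 .$$

The set $E$ is $\sigma$-compact, because analytic sets are. By (A3), its slice at each $\omega$ is null in $\mathbb R^{d+1}$. By Fubini's theorem, its slice at almost every $(a,\kappa)$ is a null set of seeds. For such $(a,\kappa)$, on any program denoting $f_{a,\kappa}$, a successful run with only sparse gradients has probability zero. Now apply Proposition II.2. ∎

### B. Approximate Minimization

Counting dimensions says nothing about approximation, since a curve can pass close to every point of a ball. We now turn to that problem.

**Definition III.1** (objective classes). For $0<\nu\le1$, let $\mathcal F_\nu$ consist of the $C^1$ functions $f$ for which there is a point $x^*$ with $|x^*|\le1$ such that $e(x)=\nabla f(x)-(x-x^*)$ satisfies

$$|e(x)|\le\tfrac14|x-x^*|\ \text{ for all }x,\qquad |e(x)-e(y)|\le\tfrac14|x-y|^\nu\ \text{ for }|x-y|\le1 .$$

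Let $T_\nu(d,k,\varepsilon)$ be the least $T$ for which some $(k,T)$-optimizer, on every $P$ with $[\![P]\!]\in\mathcal F_\nu$, outputs a point within $\varepsilon$ of $x^*$ with probability at least $\frac12$.

The point $x^*$ is the unique minimizer, and a unit step of true gradient descent divides the distance to it by at least 4. The smallest class, $\mathcal F_1$, consists of the $\frac34$-strongly convex, $\frac54$-smooth functions with minimizer in the unit ball.

**Theorem III.2** (Approximate trade-off). *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $d\ge1$, $0\le k\le d$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) For $0<\nu\le1$: $\;T_\nu(d,k,\varepsilon)\le C\frac d{k+1}\log\frac1\varepsilon$, and the optimizer succeeds almost surely.*

*(b) For $0<\nu<1$: $\;T_\nu(d,k,\varepsilon)\ge c\frac d{k+1}\log\frac1\varepsilon$.*

*(c) $T_1(d,k,\varepsilon)\ge c\big(1+\frac d{(k+1)^2}\big)\log\frac1\varepsilon$.*

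*(d) $T_1(d,k,\varepsilon)\ge\log_2\frac d{2(k+1)}$.*

*The lower bounds hold already for recursion-free programs with $C^\infty$ denotations.*

By (a) and (d), for fixed $\nu$ and $\varepsilon\le\varepsilon_0$, the number of calls stays bounded as $d\to\infty$ if and only if $k=\Omega(d)$.

*Proof of (a).* Choose $\delta>0$ with $2\sqrt d\,(\delta\sqrt d)^\nu\le\varepsilon/8$. We keep an iterate $y\in\delta\mathbb Z^d$, starting at 0.

If $k\ge1$, split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. For a block $i_1,\dots,i_j$, query $y+\delta\sum_lu_le_{i_l}$ and keep the gradient entries in that block. Only countably many pairs of a lattice point and a block exist. By Lemma II.1, almost surely every kept entry is a true partial derivative at its query point, even though $u$ is reused. If $k=0$, use difference quotients of step $\delta$, at a cost of $d+1$ calls.

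In both cases, each entry of the resulting vector $g$ is the corresponding partial derivative at a point within $\delta\sqrt d$ of $y$. Since $|\nabla f(x)-\nabla f(y)|\le2|x-y|^\nu$ for $|x-y|\le1$, we get $|g-\nabla f(y)|\le\varepsilon/8$. Round $y-g$ to a lattice point $y'$. Then

$$|y'-x^*|\le|e(y)|+\varepsilon/4\le\tfrac14|y-x^*|+\varepsilon/4,$$

so $\lceil\log_4(2/\varepsilon)\rceil$ iterations suffice. ∎

### C. Simulating an Optimizer with Linear Measurements

**Definition III.2** (probe algorithm). An *$m$-probe algorithm* with $T$ rounds is a measurable, randomized, adaptive procedure acting on a smooth function. In round $t$ it chooses a point $x_t$ and at most $m$ linear functionals of the function's derivatives of order at most 2 at $x_t$, and learns their values. It then outputs $x_{T+1}$.

Put $r=1$ if $\nu<1$ and $r=2$ if $\nu=1$. Let

$$\|\phi\|_\nu=\sup|\phi|+\sup|\nabla\phi|+\sup_{0<|x-y|\le1}\frac{|\nabla\phi(x)-\nabla\phi(y)|}{|x-y|^\nu}.$$

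For smooth $\phi$, this norm bounds the *$r$-jet* at each point, that is, the derivatives of order at most $r$.

**Theorem III.3** (Simulation). *Let $A$ be a non-repeating $(k,T)$-optimizer and let $m=\binom{k+r}{r}$. Let $\mathcal Z$ be the space of functions $e^{-|x|^2}p(x)$, with $p$ a polynomial of degree at most $4T$. There is an $m$-probe algorithm $A^\flat$, with $T$ rounds and the same seed, that has the following property.*

*For every explicit $f$, almost every $Z\in\mathcal Z$ and every $\eta>0$, there is a recursion-free program $P$ such that:*

- *$[\![P]\!]$ is smooth and $\|[\![P]\!]-(f+Z)\|_\nu\le\eta$;*
- *with probability at least $1-\eta$, each of the $T+1$ points of $A$ on $P$ is within $\eta$ of the corresponding point of $A^\flat$ on $f+Z$.*

The proof is in Appendix A. The idea is to alter the objective so that, on small tiles containing the queries, it equals a polynomial of degree $r$ in at most $k$ coordinates. The $m$ coefficients determine the answer and also how the answer varies with the seed. So they determine the manifold of the next query, and the next coefficients are again linear in the objective.

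**Lemma III.4.** *There are absolute constants $c',\varepsilon_0>0$ with the following property. For all $d\ge1$ and $\varepsilon\le\varepsilon_0$, there is a random explicit function $f$, with $\|\nabla^2f-\mathrm{Id}\|\le\frac18$ and minimizer $|x^*|\le1$, such that every $m$-probe algorithm with $T\le c'(1+d/m)\log\frac1\varepsilon$ rounds has, with probability at least $9/10$, all its points at distance more than $3\varepsilon$ from $x^*$.*

Appendix B proves this lemma and part (d).

*Proof of Theorem III.2(b) and (c).* Let $A$ be a non-repeating $(k,T)$-optimizer with $T\le c'(1+d/m)\log\frac1\varepsilon$. Here $m=k+1$ if $\nu<1$, and $m\le(k+1)^2$ if $\nu=1$. It suffices to find a program on which $A$ fails with probability at least $4/5$.

Take a small $\eta<\min(\varepsilon,\frac1{10})$. Draw $f$ as in Lemma III.4, and independently draw $Z$ uniformly from $\{Z\in\mathcal Z:\|Z\|_\nu\le\eta\}$. For fixed $Z$, running $A^\flat$ on $f+Z$ is an $m$-probe algorithm for $f$. By averaging, there are an $f$ and a set of $Z$ of positive measure for which $A^\flat$ stays more than $3\varepsilon$ from $x^*$ with probability at least $9/10$.

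Choose such a $Z$ to which Theorem III.3 applies. We obtain $P$ with $\|[\![P]\!]-f\|_\nu\le2\eta$, on which $A$ stays more than $2\varepsilon$ from $x^*$ with probability at least $4/5$.

It remains to restore the minimizer. Let

$$\Delta(x)=\big(1-\chi((x-x^*)/\varepsilon)\big)\big([\![P]\!](x)-f(x)\big).$$

Let $P'$ compute $f+\Delta$ if $|x-x^*|<2\varepsilon$, and run $P$ otherwise. Then $[\![P']\!]=f+\Delta$ everywhere, and the failing runs are unchanged. The function $\Delta$ vanishes within distance $\varepsilon$ of $x^*$, and $\|\Delta\|_\nu\le\varepsilon/8$ if $\eta$ was chosen small enough in terms of $\varepsilon$. Since $\nabla f(x)-(x-x^*)$ is $\frac18$-Lipschitz and vanishes at $x^*$, we have $f+\Delta\in\mathcal F_\nu$. ∎

## IV. Initializations for Gradient Descent

Fix $L>0$, and let $\mu$ be a Borel probability measure on $\Lambda=(0,2/L)\times\mathbb R^d$. Draw $(\alpha,x_0)\sim\mu$ and iterate $x_{t+1}=x_t-\alpha G_P(x_t)$.

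**Definition IV.1** (safe law). The law $\mu$ is *safe* if $\nabla f(x_t)\to0$ almost surely for every objective program $P$ whose denotation $f$ is bounded below and has $L$-Lipschitz gradient. A connected analytic hypersurface in $\Lambda$ is *forbidden* unless $\alpha$ is constant on it, with value below $1/L$.

**Theorem IV.1** (Characterization of safe laws). *A law is safe if and only if every forbidden hypersurface has measure zero.*

Call a set *negligible* if countably many forbidden hypersurfaces cover it. We use three observations.

1. An analytic submanifold of codimension at least 2 is negligible. Locally, one of its defining functions has a differential that is not a multiple of $d\alpha$.
2. A thin set contained in $\{\alpha\ge1/L\}$ is negligible.
3. Under an analytic local diffeomorphism that preserves $\alpha$, preimages of negligible sets are negligible. Indeed, by the identity theorem, connected open parts of forbidden hypersurfaces are forbidden.

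*Proof of sufficiency.* By (1) and (A2), there is an open set $U$ with thin complement on which $f$ is analytic and $G_P=\nabla f$. The set $E=(0,2/L)\times(\mathbb R^d\setminus U)$ is negligible.

On $\Lambda\setminus E$, the map $\Phi(\alpha,x)=(\alpha,x-\alpha\nabla f(x))$ is analytic, with Jacobian $\det(\mathrm{Id}-\alpha\nabla^2f(x))$. This is nonzero for $\alpha<1/L$, so its zero set is negligible by (A1) and observation 2. By observation 3, preimages of negligible sets under $\Phi$ are negligible. Hence the orbit almost surely never meets $E$. It is then an orbit of exact gradient descent, for which $\nabla f(x_t)\to0$ [6]. ∎

*Proof of necessity.* Suppose $\mu(S)>0$ for a forbidden $S$. We construct a program on which, with positive probability, the iteration stops moving at a point where $\nabla f\ne0$.

*Case 1: the law of $x_0$ charges an analytic hypersurface $\Sigma$.* Choose a point of $\Sigma$ whose neighborhoods in $\Sigma$ all have positive mass. Near it, write $\Sigma=\{g=0\}$ with $\nabla g\ne0$. Let $f$ be $g$ times a cutoff around that point, scaled to have $L$-Lipschitz gradient. The program $\textbf{if } f(x)=0 \textbf{ then } 0\textbf{ else } f(x)$ has the required property.

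Assume now that Case 1 does not hold. The critical values of the projection $S\to\mathbb R^d$ form a thin set, by (A1) and (A3). So $\mu$ charges a part of $S$ of the form $\alpha=\varphi(x)$, with $\varphi$ analytic on a connected open set. Choose a point of this part all of whose relative neighborhoods have positive mass. If $\varphi$ is nonconstant, (A1) lets us also require $\nabla\varphi\ne0$ there. Translate so that this point has $x=0$.

Write $x^1$ for the first coordinate. We will find $f$ and $\ell>0$ such that

$$x^1-\varphi(x)\,\partial_1f(x)=-\ell\quad\text{for $x$ near }0, \tag{3}$$

and such that on the hyperplane $x^1=-\ell$, the function $f$ equals a constant $\kappa$ and $\nabla f\ne0$. On the program $\textbf{if } x^1=-\ell \textbf{ then } \kappa\textbf{ else } f(x)$, the iteration then reaches the hyperplane in one step with positive probability, and stays at the point it reaches.

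*Case 2: $\varphi$ is a constant $\alpha_0$.* Then $\alpha_0\ge1/L$. Take $\ell=2$ and $f(x)=F(x^1)$, where $\alpha_0F'(s)$ equals $s+2$ for $s\ge-1$, equals $1$ on $[-3,-1]$, and equals $s+4$ for $s\le-3$.

*Case 3: $\nabla\varphi(0)\ne0$.* Rotate so that $\nabla\varphi(0)=\beta e_1$ with $\beta>0$. Put $\ell=\varphi(0)/\beta$ and

$$g(x)=\int_0^{x^1}\frac{s+\ell}{\varphi(s,x^2,\dots,x^d)}\,ds .$$

This function is analytic near 0 and satisfies (3). By the choice of $\ell$, the function $\partial_1g$ has value $1/\beta$ and gradient zero at the origin. Hence $g(x)=x^1/\beta+O(|x|^3)$. Set

$$f(x)=\frac{x^1}\beta+\frac L4\min(0,x^1+\ell+1)^2+\chi(x/h)\Big(g(x)-\frac{x^1}\beta\Big).$$

The last term has Hessian $O(h)$. For small $h$, the function $f$ is bounded below, has $L$-Lipschitz gradient, equals $g$ near 0, and equals $x^1/\beta$ near the hyperplane. ∎

**Corollary IV.2.** *Let $\mu$ be the law of an admissible function of a seed with $k$ continuous samples. If $k<d$, then $\mu$ is not safe. If $k=d$ and $\mu$ is safe, then $\alpha$ almost surely lies in a countable subset of $(0,1/L)$.*

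*Proof.* By (A3), $\mu$ is carried by countably many connected analytic submanifolds of dimension at most $k$. Apply Theorem IV.1 and observation 1. ∎

Both counts are attained. The theorem applies to a fixed $\alpha<1/L$ with an absolutely continuous $x_0$, and to any absolutely continuous joint law.

## V. Related Work and Discussion

**Summary.** We showed that the linear number of continuous samples used in [1] is necessary for any black-box PAP optimizer with a dimension-free guarantee. The trade-off is tight for Hölder gradients of exponent below 1, and for exact minimization of quadratics with identity Hessian. For Lipschitz gradients and $1\ll k\ll d$, we have not determined it.

**Avoiding the errors of AD.** Almost-everywhere correctness is proved in [2], [3] and [1]. Bianchi, Hachem and Schechtman [7] and Bolte and Pauwels [5] showed that, for almost all step sizes and initial points, stochastic gradient methods are unaffected by the errors. The sufficiency half of Theorem IV.1 refines the Jacobian argument of [7] and [1]. The invertibility of the gradient step for $\alpha<1/L$ is familiar from [8], and a diffuse joint initialization is also used in [9]. Kakade and Lee [10] modify AD itself and obtain cheap subgradients for qualified programs from a random direction on the sphere. All these guarantees draw on the order of $d$ continuous samples. We know of no earlier lower bound on that number.

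**Oracle lower bounds.** Lemma III.4 combines classical ideas: nested hard instances, as in Nemirovski and Yudin [11], and Gaussian priors for adaptive linear measurements [12]. Recent lower bounds for exact function values include [13] and [14]. There the oracle returns one number by definition. Ours returns a full gradient that is correct almost everywhere, and the new step is the reduction in Theorem III.3. Jordan et al. [15] showed that dimension-free nonsmooth nonconvex optimization needs randomization. Their lower bound concerns deterministic algorithms, whereas we allow unlimited coins and use objectives that are easy given true gradients.

**Scope.** Arithmetic is exact, and the optimizer cannot inspect the objective's code. Our hard programs depend on the optimizer, may be very long, and use analytic primitives chosen to match it. We prove nothing about objective programs of bounded length over a fixed library.

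## References

[1] M. Huot, A. K. Lew, V. K. Mansinghka, S. Staton. ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. LICS 2023. arXiv:2302.10636.

[2] W. Lee, H. Yu, X. Rival, H. Yang. On correctness of automatic differentiation for non-differentiable functions. NeurIPS 2020.

[3] D. Mazza, M. Pagani. Automatic differentiation in PCF. POPL 2021.

[4] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.

[5] J. Bolte, E. Pauwels. A mathematical model for automatic differentiation in machine learning. NeurIPS 2020.

[6] B. T. Polyak. *Introduction to Optimization.* Optimization Software, 1987.

[7] P. Bianchi, W. Hachem, S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. arXiv:2005.08513.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT 2016.

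[9] N. Surjanovic, A. Bouchard-Côté, T. Campbell. AutoGD: Automatic learning rate selection for gradient descent. arXiv:2510.09923.

[10] S. Kakade, J. D. Lee. Provably correct automatic subdifferentiation for qualified programs. NeurIPS 2018.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[12] J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[13] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

[14] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[15] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT 2023.

## Appendix A. Proof of the Simulation Theorem

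We first define $A^\flat$. We then show that its runs are stable under small errors, and finally build a program that realizes such runs.

### A. The Probe Algorithm

A graph $M=\Gamma(D)$ over $I$ is a *sheet* if $|I|\le k$ and, at every $\xi\in D$, the set $I$ indexes the lexicographically first maximal independent set of rows of the Jacobian of $\Gamma$. The germ of a sheet at a point determines $I$ and the germ of $\Gamma$.

Let $\mathcal P_I$ be the space of polynomials of degree at most $r$ in $x_I$, with any fixed norm. We also regard them as functions on $\mathbb R^d$. If $|I|\le k$, then $\dim\mathcal P_I\le m$.

For $x\in M$, let $\operatorname{Tay}(F,M,x)\in\mathcal P_I$ be the Taylor polynomial of order $r$ of $F\circ\Gamma$ at $x_I$. It is a linear function of the $r$-jet of $F$ at $x$. This linear function is onto $\mathcal P_I$, because $\operatorname{Tay}(p,M,x)=p$ for $p\in\mathcal P_I$.

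A *state* is a tuple $z=(\omega,p_1,\dots,p_{t-1})$, with $t\le T+1$, $p_s\in\mathcal P_{I_s}$ and $|I_s|\le k$. The labels $I_s$ are part of the data, and the states with given labels form an open subset of a Euclidean space. Let $X(z)$ be the $t$-th point chosen by $A$ when each earlier query $x_s$ is answered by $(p_s(x_s),\nabla p_s(x_s))$. The map $X$ is admissible.

Call $z$ *regular* if:

- near $z$, the map $X$ is analytic and independent of $w$; and
- each minor of $\partial X/\partial u$ is either nonzero at $z$ or identically zero near $z$.

**Lemma A.1.** *For each choice of labels, the regular states form an open set of full measure.*

*Proof.* Openness is immediate. By (A1) and (A2), it suffices to show that $X$ is defined almost everywhere. Inductively, $x_1,\dots,x_{t-1}$ are.

The answers lie in $\prod_{s<t}(\mathbb R\times\mathbb R^{I_s})$. By Definition II.3 and Fubini's theorem, $q_t$ is defined for almost all $(\omega,H)$ with $H$ in this space. For fixed $(\omega,p_1,\dots,p_{s-1})$, the map $p_s\mapsto(p_s(x_s),\nabla p_s(x_s))$ is a linear surjection onto $\mathbb R\times\mathbb R^{I_s}$. By Fubini's theorem again, preimages of null sets under $z\mapsto(\omega,H)$ are null. ∎

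At a regular $z$, let $I=I(z)$ index the lexicographically first maximal independent set of rows of $\partial X/\partial u$. It is locally constant in $z$. Write $\mathbf p=(p_1,\dots,p_{t-1})$. The map $(u,\mathbf p)\mapsto(X_I,\mathbf p)$ is a submersion, of the same rank as $(u,\mathbf p)\mapsto(X,\mathbf p)$. By the constant rank theorem, near $z$ we have

$$X=\Gamma(\mathbf p;X_I)$$

with $\Gamma$ analytic. So as the seed varies with $\mathbf p$ fixed, $X$ sweeps out a germ $M(z)$ of a sheet over $I$. Put

$$\pi(z,F)=\operatorname{Tay}(F,M(z),X(z)).$$

This is jointly continuous in regular $z$ and smooth $F$, where distances between functions are measured by $\|\cdot\|_\nu$.

On a function $F$, the algorithm $A^\flat$ starts from $z_1=\omega$. At a regular state $z_t$, it chooses the point $X(z_t)$ and, if $t\le T$, moves to $z_{t+1}=(z_t,\pi(z_t,F))$. This takes at most $m$ linear measurements at $X(z_t)$. From the first irregular state on, it chooses the point 0.

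### B. Generic Runs Are Stable

**Lemma A.2.** *For every smooth $f$, almost every $Z\in\mathcal Z$ and almost every seed, all the states $z_1,\dots,z_{T+1}$ of $A^\flat$ on $f+Z$ are regular.*

*Proof.* Give $\mathcal Z$ a nondegenerate Gaussian law. We show by induction that, on the event that the earlier states are regular, $z_t$ has an absolutely continuous law. It is then almost surely regular, by Lemma A.1. The case $t=1$ is clear.

The state $z_t$ records the seed and adaptively chosen affine functionals of the $r$-jets of $Z$ at $x_1,\dots,x_{t-1}$. Given $z_t$, therefore, $Z$ is a nondegenerate Gaussian on an affine subspace. The direction of this subspace contains all the functions

$$e^{-|x|^2}p(x)\prod_{s<t}|x-x_s|^4,\qquad\deg p\le r,$$

since their $r$-jets vanish at the earlier points. As $A$ is non-repeating, these functions realize every $r$-jet at $x_t$. So $\pi(z_t,f+Z)$ is conditionally a nondegenerate Gaussian on $\mathcal P_{I(z_t)}$. This completes the induction. ∎

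Fix $F=f+Z$ for which almost every seed has only regular states, and fix $\eta>0$. Choose a compact set $\Omega_0$ of such seeds, of probability at least $1-\eta/2$.

A *$\gamma$-run* is a sequence of states $z_1,\dots,z_t$, with $z_1\in\Omega_0$ and $t\le T+1$, such that the following holds for each $s<t$. The state $z_s$ is regular, $z_{s+1}=(z_s,p_s)$ with label $I(z_s)$, and

$$|p_s-\pi(z_s,\tilde F)|\le\gamma$$

for some smooth $\tilde F$ with $\|\tilde F-F\|_\nu\le\gamma$. The function $\tilde F$ may depend on $s$.

**Lemma A.3.** *There is $\gamma\in(0,\eta)$ such that every $\gamma$-run ends in a regular state, and its points $X(z_s)$ are within $\eta$ of those of $A^\flat$ on $F$ with the same seed.*

*Proof.* Otherwise, take counterexamples of a common length with $\gamma\to0$, whose seeds converge to some $\omega\in\Omega_0$. The regular set is open, $I(z)$ is locally constant, and $\pi$ is continuous. By induction on $s$, the $s$-th states converge to the $s$-th state of $A^\flat$ with seed $\omega$. The same holds for the exact runs with these seeds. Since the limit states are regular and $X$ is continuous there, we have a contradiction. ∎

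### C. Constructing the Program

A *patchwork* consists of an explicit function $F'$ and finitely many pairwise disjoint tiles. Each tile $K$ lies on a specified sheet $M_K$ over some $I$, and carries a polynomial $p_K\in\mathcal P_I$. We require that:

- $F'=p_K$ on $K$; and
- $K$ is *accurate*: for some smooth $\tilde F$ with $\|\tilde F-F\|_\nu\le\gamma$, we have $|p_K-\operatorname{Tay}(\tilde F,M_K,x)|\le\gamma$ for all $x\in K$.

The program of a patchwork tests each tile in turn and returns $p_K(x)$ if $x\in K$. If no test succeeds, it returns $F'(x)$. This program is recursion-free and denotes $F'$. Its answer at $x\in K$ is $(p_K(x),\nabla p_K(x))$.

Run $A$ on this program. A seed $\omega\in\Omega_0$ is *$t$-good* if, for each $s\le t$:

- the query $x_s$ lies in a tile $K_s$;
- the state $z_s=(\omega,p_{K_1},\dots,p_{K_{s-1}})$ is regular; and
- $M(z_s)$ is the germ of $M_{K_s}$ at $x_s$.

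For a $t$-good seed, $z_1,\dots,z_{t+1}$ is a $\gamma$-run. In particular, $z_{t+1}$ is regular.

Only finitely many lists of polynomials occur, and $u\mapsto X_I$ is a submersion at regular states. We therefore have the following property.

$(*)$ *On the $(s-1)$-good seeds with $I(z_s)=I$, the law of $(x_s)_I$ is absolutely continuous on $\mathbb R^I$.*

**Lemma A.4.** *For $0\le t\le T$, there is a patchwork whose function $F_t$ satisfies $\|F_t-F\|_\nu\le t\gamma/T$, and whose $t$-good seeds have probability at least $1-\eta/2-t\eta/(2T)$.*

The case $t=T$, together with Lemma A.3, proves Theorem III.3.

*Proof.* For $t=0$, take $F_0=F$ and no tiles. Suppose we have the patchwork for $t-1$, and let $S$ be its set of $(t-1)$-good seeds. Each of the following three steps discards seeds of measure at most $\eta/(6T)$.

*Step 1: assigning a sheet to each query.* By second countability, there is a countable list $M_1,M_2,\dots$ of sheets such that, for each seed in $S$, the germ $M(z_t)$ is the germ of some $M_j$ at $x_t$. Include the sheets of the existing tiles in this list.

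For two sheets $M$ and $M'$, consider the points of $M\cap M'$ at which the germ of $M$ is not contained in $M'$. They form a null subset of $M$, by (A1) applied to local equations of $M'$. Using $(*)$, discard a null set of seeds so that $M(z_t)$ is contained in every listed sheet through $x_t$. Then $M(z_t)$ is the germ of any listed sheet of least dimension through $x_t$. In particular, it depends only on the point $x_t$.

If $x_t$ lies in an existing tile of that least dimension, the seed is already $t$-good. To handle the other seeds, let $R_j$ be the set of points $x$ such that $M_j$ is the first listed sheet of least dimension through $x$, and $x$ lies in no existing tile of that dimension. The sets $R_j$ are disjoint and Borel.

By inner regularity, finitely many compact sets $C_j\subseteq R_j$ contain $x_t$ for all but an arbitrarily small measure of these other seeds. Discard the exceptions. Each $C_j$ meets only tiles of dimension greater than $\dim M_j$.

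*Step 2: making room.* For an existing tile $K$, the set $K\cap\bigcup_jC_j$ is compact and null in $M_K$. Replace $K$ by finitely many disjoint smaller tiles that avoid this set and cover all but an arbitrarily small volume of $K$. Keep the same sheet and polynomial on each.

Discard the seeds that had one of their first $t-1$ queries in a removed part. Also discard the already $t$-good seeds that had $x_t$ there. By $(*)$, the loss can be made arbitrarily small. The remaining seeds keep their states $z_1,\dots,z_t$. The tiles and the sets $C_j$ are now pairwise disjoint compact sets.

*Step 3: adding tiles.* Fix a small $\sigma>0$. For each chosen $j$, write $M_j=\Gamma(D)$, a sheet over $I$. Let $\psi$ be an explicit function on $\mathbb R^I$, supported in the open cube of side 1 centered at 0, and equal to 1 on the concentric closed cube of side $1-\sigma$.

Take a grid of side $h$ in $\mathbb R^I$. For each grid cube that meets the projection of $C_j$, with center $\xi$, define

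$$p=\operatorname{Tay}(F_{t-1},M_j,\Gamma(\xi)),$$

$$\phi(x)=(p-F_{t-1}\circ\Gamma)(x_I)\;\psi\Big(\frac{x_I-\xi}h\Big)\,\chi\Big(\frac{x-\Gamma(x_I)}h\Big),$$

where $\phi$ is zero for $x_I$ outside the cube. Add a tile over the concentric cube of side $(1-\sigma)h$, with polynomial $p$. If $I=\emptyset$, the tile is a point and $\phi=0$. Let $F_t$ be $F_{t-1}$ plus the sum of all the functions $\phi$.

For small $h$, the cubes lie in $D$, and the new tiles and cutoff supports lie within $O(h)$ of their sets $C_j$. So these supports are pairwise disjoint and avoid the old tiles. Hence $F_t$ is explicit and equals the assigned polynomial on every tile. By uniform continuity, the new tiles are accurate for small $h$, with $\tilde F=F_{t-1}$.

By Taylor's theorem and the Leibniz rule, the derivatives of $F_t-F_{t-1}$ of order $i\le r+1$ are $O(h^{r+1-i})$, with constants independent of $h$.

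- If $r=2$, this gives $\|F_t-F_{t-1}\|_1=O(h)$.
- If $r=1$, the gradient of $F_t-F_{t-1}$ changes by $O(\min(h,|x-y|))$ between $x$ and $y$. So $\|F_t-F_{t-1}\|_\nu=O(h^{1-\nu})$.

In both cases the norm is at most $\gamma/T$ for small $h$.

A remaining seed with $x_t\in C_j$ is now $t$-good, unless $(x_t)_I$ falls in a gap between the shrunken cubes. The gaps are periodic and occupy a fraction at most $k\sigma$ of the volume. By $(*)$, the law of $(x_t)_I$ on these seeds has an integrable density. The total probability of the gaps therefore has limit at most $k\sigma$ as $h\to0$. Choose $\sigma$ small and then $h$ small. ∎

## Appendix B. Lower Bounds from Linear Measurements

Let $\lambda$ be the Gaussian law $N(0,\mathrm{Id}/d)$ conditioned on $|b|\le2$.

**Lemma B.1.** *A measurable procedure adaptively evaluates at most $d/2$ linear functionals of $b\sim\lambda$, and then names at most $d$ points. The probability that one of them is within $1/200$ of $b$ is at most $1/20$.*

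*Proof.* First omit the conditioning. We may assume that exactly $\lfloor d/2\rfloor$ orthonormal functionals are used. Given their values, the component of $b$ in the remaining $j=\lceil d/2\rceil$ directions has law $N(0,\mathrm{Id}_j/d)$. Its density is at most $(d/2\pi)^{j/2}$, and a $j$-dimensional ball of radius $\rho$ has volume at most $(2\pi e/j)^{j/2}\rho^j$. So each named point is within $\rho$ of $b$ with probability at most $(3\rho)^j$.

By Markov's inequality, $\Pr(|b|\le2)\ge\frac34$. The required probability is thus at most $\frac43\cdot2j\,(3/200)^j\le\frac1{20}$. ∎

### A. Proof of Lemma III.4

Let $R\ge8$ be a large absolute constant, and put $\theta=1/(400R)$ and $\varepsilon_0=\theta/600$. Let $n$ be the largest integer with $\theta^n\ge600\varepsilon$. Then $n\ge1$ and $n=\Omega(\log\frac1\varepsilon)$.

Draw $b_1,\dots,b_n$ independently from $\lambda$. Put $a_0=0$ and $a_i=a_{i-1}+\theta^ib_i$, and define

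$$f(x)=\frac12|x|^2-\sum_{i=1}^n\theta^i\langle b_i,x-a_{i-1}\rangle\,\chi\Big(\frac{x-a_{i-1}}{R\theta^i}\Big).$$

For $1\le i\le n+1$, let $B_i$ be the closed ball with center $a_{i-1}$ and radius $2R\theta^i$. The $i$-th summand is supported in $B_i$. It is affine on the concentric ball of half the radius, whose interior contains $B_{i+1}$. Its Hessian is $O(1/R)$ and is supported in an annulus, and these annuli are disjoint. So $\|\nabla^2f-\mathrm{Id}\|\le\frac18$ for large $R$.

On $B_{n+1}$ we have $\nabla f(x)=x-a_n$. Thus $x^*=a_n$, which lies in the unit ball. The radius of $B_{n+1}$ is $\theta^n/200\ge3\varepsilon$, so it suffices to show that the algorithm is unlikely to enter $B_{n+1}$.

Let $t_i$ be the first $t\le T+1$ with $x_t\in B_i$, or $\infty$ if there is none. Put $N=\lfloor d/(2m)\rfloor+1$, so that $N\le d$. Call stage $i$ *fast* if $t_{i+1}<\infty$ and $t_{i+1}-t_i<N$.

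To bound the probability of this event, fix the algorithm's randomness and $b_1,\dots,b_{i-1}$. Delete the summands after the $i$-th. This does not affect the run up to and including the choice of $x_{t_{i+1}}$. The points up to $x_{t_i}$ do not depend on $b_i$, and each later round evaluates at most $m$ affine functionals of $b_i$. Hence the points $x_{t_i},\dots,x_{t_i+N-1}$, as far as they exist, are determined by at most $d/2$ adaptive linear functionals of $b_i$. Moreover,

$$x\in B_{i+1}\iff|\theta^{-i}(x-a_{i-1})-b_i|\le1/200 .$$

By Lemma B.1, stage $i$ is fast with probability at most $1/20$.

If $T\le nN/2$ and $t_{n+1}<\infty$, then at least $n/2$ stages are fast. By Markov's inequality, this has probability at most $1/10$. Since $N\ge(1+d/m)/3$, the lemma follows. ∎

### B. Proof of Theorem III.2(d)

Fix a $(k,T)$-optimizer with $2^T(k+1)\le d/2$. Draw $b\sim\lambda$, and let $f_b(x)=\frac12|x|^2-\frac12\langle b,x\rangle$. This function lies in $\mathcal F_1$ and has minimizer $b/2$.

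We build a finite list of tiles, independent of $b$, in $T$ batches. The tiles of batch $t$ have dimension at most

$$m_t=2^{t-1}(k+1)-1 .$$

The program $P_b$ finds the first listed tile that contains $x$ and returns $f_b(\Gamma(x_I))$. If there is none, it returns $f_b(x)$. Thus $P_b$ denotes $f_b$. When it uses a given tile, its answer is a fixed analytic function of $x$ and of the $|I|+1$ numbers $\langle b,x\rangle$ and $\langle b,\partial_i\Gamma(x_I)\rangle$, for $i\in I$.

Say that a run *escapes* at step $s$ if $x_s$ is defined and lies in no tile of the first $s$ batches. Suppose $t-1$ batches have been chosen, and consider runs that have not escaped before step $t$. For each sequence of tiles used, $x_t$ is an admissible function, independent of $b$, of $w$ and at most

$$k+\sum_{s<t}(m_s+1)=m_t$$

other reals. By (A3), countably many tiles of dimension at most $m_t$ cover its possible values. Append finitely many of them, so that a first escape at step $t$ has probability at most $1/(10T)$ over $(b,\omega)$. Appending does not change the answers on earlier tiles.

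A run that never escapes is determined by its seed and at most $\sum_{t\le T}(m_t+1)\le d/2$ adaptive linear functionals of $b$. Since $2\varepsilon\le1/200$, Lemma B.1 bounds the overall success probability by $\frac1{10}+\frac1{20}$. So for some $b$, the optimizer succeeds on $P_b$ with probability less than $\frac12$. ∎
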